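# User Secure Network Function Computation With Biased Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sink computes the sum of $s\ge2$ independent messages over an acyclic network with zero error, while a wiretapper reads any $r$ edges. User security hides only the sum, and it has been studied for uniform messages. We ask how much of it survives when the messages have an unknown distribution of min-entropy rate at least $1-\delta$. The parameter $\delta$ connects user security ($\delta=0$) with source security ($\delta=1$). Allowing a public seed and requiring vanishing leakage, we determine the capacity of every network for $\delta\le 1/(2C_{min})$, and of every multi-edge tree for all $\delta$. Three behaviors occur. A small bias costs nothing, or divides the capacity by $1+m\delta$ for an integer $m$, or makes it drop to zero. The drop occurs exactly when the source secure capacity is zero and the user secure capacity is not. This last criterion also holds for codes without a seed.

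## I. Introduction

In this paper, we study how the secure computation of a sum depends on the distribution of the messages. Xu, Ge and Liu [1] compared two requirements on a wiretapped network. A *secure* (source secure) code hides all the messages, while a *user secure* code hides only their sum. The second requirement is cheaper because an unobserved uniform message acts as a one-time pad for the rest of the sum.

Measurements are seldom exactly uniform, and a biased message is an imperfect pad. So it is natural to ask whether the advantage of user security is stable, and what a given bias costs on a given network.

### A. Related Works

Guang, Bai and Yeung [2] bounded the source secure capacity of the sum. User security, also called target-function security, was studied in [1], [3] and, without edge capacities, in [6]. Vector linear and general functions are treated in [4], [5]. The capacity results in [1]–[5] all assume uniform messages. Our edge sets develop the idea in [1], [4] of enlarging a cut to account for other sources, and the partitions of cuts in [4], [7].

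The closest work on nonuniform messages that we know is that of Matsumoto and Hayashi [8], where a single source hashes its messages before multicasting them. Protecting messages that are only assumed to have high min-entropy is the subject of entropic security [9], [10]. In our problem no node holds all the messages, so the network itself must do the hashing while preserving the sum. We use random linear network codes [11], their reversal [12], coset coding [13], and the second moment argument of the leftover hash lemma [14].

### B. Contributions and Organization

Let $\lambda\ge1$ be the smallest min-cut between any other node and the sink. We define a cut quantity $\Gamma_\delta$ and prove that the capacity $\widehat C_\delta$ of the seeded model in Section II satisfies

$$\min\Big\{\Gamma_\delta,\ \frac{\lambda}{\min\{1,2\delta\}}\Big\}\ \le\ \widehat C_\delta\ \le\ \Gamma_\delta. \tag{1}$$

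The bounds meet on every network when $\delta\le\lambda/(2C_{min})$, and this range cannot be enlarged in general. They meet for all $\delta$ when $\lambda=C_{min}$. The case $\delta=0$ shows that, with source keys, the bound $\min\{C_{min},G_{min}-r\}$ of [1] is the user secure capacity for every $r<G_{min}$.

Section II gives the model. Sections III and IV prove the upper and lower bounds. Section V classifies the effect of a small bias and treats codes without a seed. Section VI concludes.

## II. Model and Preliminaries

### A. Model and Secure Conditions

Let $\mathcal N=(V,E)$ be a directed acyclic multigraph. Its nodes without incoming edges are the sources $S=\{\sigma_1,\dots,\sigma_s\}$, with $s\ge2$. Every node has a path to the sink $\rho$. For $X\subseteq V$, let $Out(X)$ be the set of edges from $X$ to $V\setminus X$. Put

$$C_{min}=\min_i mincut(\sigma_i,\rho),\qquad G_{min}=mincut(S,\rho),\qquad \lambda=\min_{v\ne\rho}mincut(v,\rho).$$

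In an $(l,n)$ code, source $\sigma_i$ holds a message $M_i\in\mathbb F_q^l$ and a private uniform key $K_i$ from a finite set. Each edge $e$ carries $Y_e\in\mathbb F_q^n$, a function of what its tail holds or receives. The sink must output $Z=\sum_iM_i$ for all messages and keys. A wiretap set is any $W\subseteq E$ with $|W|\le r$. For uniform messages, the two conditions of [1] are

$$\text{(secure)}\quad I(M_S;Y_W)=0,\qquad\qquad\text{(user secure)}\quad I(Z;Y_W)=0.$$

Let $\widehat C$ and $\widehat C_{us}$ be the corresponding suprema of $l/n$.

For $0\le\delta\le1$, let $\mathcal P_\delta$ be the set of laws under which $M_1,\dots,M_s$ are independent and

$$\max_{x}\Pr[M_i=x]\le q^{-(1-\delta)l}\quad\text{for every } i.$$

A *seeded code* is a zero-error $(l,n)$ code selected from a finite family by a random variable $\Theta$. The seed $\Theta$ is independent of the messages and is known to everyone, including the wiretapper. Given $\Theta$, the keys are independent of each other and of the messages. The *leakage* is

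$$\max_{P\in\mathcal P_\delta}\ \max_{|W|\le r}\ I(Z;Y_W\mid\Theta).$$

A rate $R$ is achievable if there are seeded codes with $l\to\infty$, $l/n\to R$ and leakage tending to zero. Let $\widehat C_\delta$ be the supremum of the achievable rates, or $0$ if there are none. Repeating a code shows that $\widehat C_{us}\le\widehat C_0$ and $\widehat C\le\widehat C_1$.

**Remark.** Requiring exactly zero leakage would erase the dependence on $\delta>0$. Independence of $Z$ and $Y_W$ is a system of polynomial identities in the source probabilities. If it holds near the uniform law, it holds for all product laws. Taking a law supported on two message tuples that differ at one source then shows that the code is source secure.

Logarithms have base $q$. Implied constants do not depend on $l$, $n$ or the source law. We use the following standard continuity estimate. If the law of $(X,Y)$ is within $\ell_1$-distance $\eta\le1$ of a product law, and $X$ takes at most $N\ge 2$ values, then

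$$I(X;Y)=O\big(\eta\log(N/\eta)\big). \tag{2}$$

### B. Existing Bounds

For $r<G_{min}$, it is known [1]–[3] that

$$C_{min}-r\ \le\ \widehat C\ \le\ \widehat C_{us}\ \le\ R_0:=\min\{C_{min},\,G_{min}-r\}.$$

The bound $C_{min}$ uses only correctness. With the seed, the keys and the other messages fixed, a cut separating $\sigma_i$ from $\rho$ must distinguish all $q^l$ values of $M_i$. Hence $\widehat C_\delta\le C_{min}$ as well.

## III. An Upper Bound

We start with a network on which the smallest bias is fatal.

**Example 3.1.** Join each of two sources to the sink by one edge, and let $r=1$. Forwarding the messages is user secure, as observed in [3]. (So the condition $r<\min\{C_{min},s\}$ stated in [1] is not necessary for user security.) In any code, however, the first edge determines $M_1$. If one symbol of $M_2$ is constant, that edge reveals a symbol of $Z$. Thus $\widehat C_0=1$, while $\widehat C_\delta=0$ for every $\delta>0$.

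The trouble is an edge set that reveals a partial sum. We now describe a family of such sets.

A *splitting* $\mathcal X=\{X_1,\dots,X_m\}$ consists of disjoint node sets, each containing a source, whose union contains $S$. We exclude the case in which $m=1$ and $\rho\in X_1$. The splitting is *global* if no part contains $\rho$. Put $g(\mathcal X)=1$ if it is global and $g(\mathcal X)=0$ otherwise. Define

$$A(\mathcal X)=\bigcup_{j}Out(X_j),\qquad A^*=\min_{\mathcal X}|A(\mathcal X)|,\qquad \mu(m)=\min\{m-1,\ m\delta\},$$

$$\Gamma_\delta=\min\Big\{C_{min},\ \min_{\mathcal X}\frac{(|A(\mathcal X)|-r)^+}{g(\mathcal X)+\mu(|\mathcal X|)}\Big\}. \tag{3}$$

Terms with denominator zero are omitted. They occur only when $\delta=0$.

The smallest value of $|A(\mathcal X)|$ over global splittings is $G_{min}$, and it is attained with one part. Hence $\Gamma_0=\min\{C_{min},(G_{min}-r)^+\}$ and $\Gamma_\delta\le\Gamma_0$. For $\delta>0$ we have $\Gamma_\delta>0$ if and only if $r<A^*$. The number $A^*$ plays the role of $A_{min}$ in [1]. Using disjoint node sets ensures that different groups of sources do not mix before the cut.

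**Theorem 3.2.** *For every network, every $r$ and every $\delta\in[0,1]$, we have $\widehat C_\delta\le\Gamma_\delta$.*

The proof needs two lemmas. For a splitting, write $Z_j=\sum_{\sigma_i\in X_j}M_i$ and $A=A(\mathcal X)$.

**Lemma 3.3.** *In every zero-error code, $Y_A$ determines $Z_j$ whenever $\rho\notin X_j$.*

**Proof.** Let $\omega,\omega'$ be two assignments of messages and keys that give the same $Y_A$. A node lying in no part is not a source, and its incoming edges either belong to $A$ or come from other such nodes. By induction in topological order, its outgoing edges carry the same values under $\omega$ and $\omega'$. So the two assignments agree on every edge entering or leaving $X_j$.

Now use $\omega'$ at the sources in $X_j$ and $\omega$ at the others. By a second induction, edges with tail in $X_j$ carry their values under $\omega'$, and all other edges carry their values under $\omega$. The sink therefore receives what it receives under $\omega$. Correctness gives $Z_j(\omega')=Z_j(\omega)$. ∎

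The next lemma shows that a code for biased messages must hide more than the sum, even when it is run on uniform messages.

**Lemma 3.4.** *Let $\delta>0$, and consider a sequence of seeded codes whose leakage $\epsilon$ tends to zero. Choose sets $J_i\subseteq[l-1]$ with $|J_i|\le\delta l-1$. For uniform messages, put $U=(M_i|_{J_i})_{i\in[s]}$. Then every wiretap set satisfies $I(U,Z;Y_W\mid\Theta)=o(l)$.*

**Proof.** Let $U'$ consist of $U$ and the last symbol of every message. Let $P^u$ be the uniform law conditioned on $U'=u$. Since $P^u\in\mathcal P_\delta$,

$$I(Z;Y_W\mid\Theta,U')\le\epsilon. \tag{4}$$

Let $Q^u$ be the law of $(\Theta,Y_W)$ under $P^u$. Suppose $u$ and $u'$ differ at only one source, and differ in its last symbol. Then $(P^u+P^{u'})/2$ is a product law in $\mathcal P_\delta$. Under this law, the last symbol of $Z$ identifies the component of the mixture. Pinsker's inequality gives $\|Q^u-Q^{u'}\|_1=O(\sqrt\epsilon)$.

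Any two values of $U'$ are connected by at most $2s$ such steps. So the joint law of $U'$ and $(\Theta,Y_W)$ is within $O(\sqrt\epsilon)$ of a product law. By (2), $I(U';Y_W\mid\Theta)=o(l)$. Add this to (4). ∎

**Proof of Theorem 3.2.** Fix a splitting with $m$ parts, write $g=g(\mathcal X)$, and run the codes on uniform messages.

For $\delta>0$, put $t=\lfloor\delta l\rfloor-1$. Place $m$ intervals of length $t$ one after another around the cycle $[l-1]$. Use the $j$th interval as $J_i$ for every $\sigma_i\in X_j$. Let $\nu_c$ be the number of intervals containing coordinate $c$. These numbers differ by at most one, so

$$\sum_{c\in[l-1]}\min\{\nu_c,m-1\}=\min\{mt,(m-1)(l-1)\}=\mu(m)l-O(1).$$

For $\delta=0$, take $U$ empty and all $\nu_c=0$. The conclusion of Lemma 3.4 is then immediate.

In coordinate $c$, the symbols of $Z_1,\dots,Z_m$ are independent and uniform. The pair $(U,Z)$ determines a space of linear forms in these symbols of dimension $\min\{\nu_c+1,m\}$. By Lemma 3.3, $(\Theta,Y_A)$ determines a space of codimension $1-g$. The two spaces intersect in dimension at least $\min\{\nu_c,m-1\}+g$. Different coordinates are independent, so

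$$I(U,Z;Y_A\mid\Theta)\ge(g+\mu(m))\,l-O(1).$$

Choose $W\subseteq A$ of size $\min\{r,|A|\}$. By Lemma 3.4,

$$I(U,Z;Y_A\mid\Theta)\le I(U,Z;Y_W\mid\Theta)+H(Y_{A\setminus W})\le o(l)+(|A|-r)^+n.$$

Divide by $n$ and pass to the limit. ∎

## IV. Lower Bound

We show that a random linear code attains the bound whenever $\Gamma_\delta\le\lambda/\mu(2)$.

**Theorem 4.1.** *For every network, every $r$ and every $\delta\in[0,1]$,*

$$\widehat C_\delta\ \ge\ R^*:=\min\{\Gamma_\delta,\ \lambda/\mu(2)\},$$

*where $\lambda/0=\infty$. For $\delta=0$ and $\delta=1$, the same lower bound holds for $\widehat C_{us}$ and $\widehat C$ respectively, with no seed and no leakage.*

Assume $R^*>0$. Fix a positive rational $R<R^*$, and let $l=Rn$. Note that $R<C_{min}$ and $R<G_{min}-r$.

**The code.** For $v\ne\rho$, let $y_v$ be the row vector of all symbols leaving $v$. Let $y_\rho\in\mathbb F_q^l$ be the output of the sink. Give each edge $e$ an independent uniform matrix $\Theta_e$ with $n$ rows and as many columns as $y_{head(e)}$ has entries. Every nonsource node computes

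$$y_v=\sum_{e\in In(v)}Y_e\Theta_e.$$

Put $T_\rho=I_l$. For $v\ne\rho$, form $T_v$ by stacking the blocks $\Theta_eT_{head(e)}$ for $e\in Out(v)$. With $x_i=y_{\sigma_i}$ and $T_i=T_{\sigma_i}$, we have $y_\rho=\sum_ix_iT_i$.

If $T_i$ has rank $l$, source $\sigma_i$ uses its key to choose $x_i$ uniformly among the solutions of $x_iT_i=M_i$. The sink then outputs $Z$.

For a wiretap set $W$, let $L_W$ be the space of tuples $a=(a_1,\dots,a_s)$ of columns in $\mathbb F_q^l$ for which $\sum_ix_iT_ia_i$, as a linear form in $x$, is a linear combination of the symbols on $W$. These are the forms $\sum_iM_ia_i$ that the wiretapper learns. The forms in $Z$ correspond to

$$\Delta=\{(c,\dots,c):c\in\mathbb F_q^l\}.$$

For uniform messages it suffices that $L_W\cap\Delta=0$. For biased messages we also need each fixed $a\notin\Delta$ to lie in $L_W+\Delta$ only rarely.

**Tests.** A *test* for $W$ is a family of columns $\psi_v$, of the same lengths as the $y_v$, with the following property. For $v\neq\rho$, split $\psi_v$ into blocks $\psi_e$ indexed by $e\in Out(v)$. Then $\psi_e=\Theta_e\psi_{head(e)}$ for all $e\notin W$.

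For $e\in W$, put $b_e=\psi_e-\Theta_e\psi_{head(e)}$. Every choice of $\psi_\rho$ and $(b_e)_{e\in W}$ gives exactly one test. Summing $Y_e(\psi_e-\Theta_e\psi_{head(e)})$ over all edges gives

$$\sum_ix_i\psi_{\sigma_i}=y_\rho\psi_\rho+\sum_{e\in W}Y_eb_e.$$

This identity has two consequences.

- If $a\in L_W+\Delta$, some test has $\psi_{\sigma_i}=T_ia_i$ for all $i$.
- If $L_W\cap\Delta\ne0$, some test vanishes at every source and has $\psi_\rho\ne0$.

Fix a subspace $D\subseteq\mathbb F_q^l$ of dimension at most $s$. The *pattern* of a test is the family of spaces

$$\Lambda_v=\{(t,u)\in\mathbb F_q\times D:\ t\psi_v=T_vu\}.$$

There are $O(1)$ possible patterns. The space $\Lambda^0_v=\{u:(0,u)\in\Lambda_v\}$ is the kernel of $T_v$ on $D$, so it does not depend on the test.

Call $v$ *free* if $\Lambda_v$ contains no vector $(1,u)$. Let $W_0$ be the set of edges of $W$ with a free tail. For an edge $e$ from $v$ to $v'$, put

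$$d_e=\begin{cases}\dim\Lambda_v/(\Lambda_v\cap\Lambda_{v'}),&e\notin W,\\ \dim\Lambda^0_v/(\Lambda^0_v\cap\Lambda^0_{v'}),&e\in W.\end{cases}$$

**Lemma 4.2.** *The expected number of tests with a prescribed pattern is at most*

$$q^{\,l\cdot\mathbf 1[\rho\text{ is free}]\,+\,n|W_0|\,-\,n\sum_ed_e}.$$

**Proof.** Process the nodes in reverse topological order. At $v$, expose the matrices on $Out(v)$ and extend the partial tests. There are at most $q^l$ choices of $\psi_\rho$, and at most one if $\rho$ is not free.

Suppose a partial test has the prescribed spaces at the nodes already processed. Consider an edge $e$ from $v$ to $v'$.

If $e\notin W$, then $\Theta_e$ must annihilate $\{t\psi_{v'}-T_{v'}u:(t,u)\in\Lambda_v\}$. This space has dimension $d_e$, and $\psi_e$ is determined.

If $e\in W$, then $\Theta_e$ must annihilate $T_{v'}\Lambda_v^0$, which again has dimension $d_e$. There are at most $q^n$ choices of $\psi_e$. If $(1,u)\in\Lambda_v$, the only choice is $\Theta_eT_{v'}u$.

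Each $\Theta_e$ is independent of everything exposed before it, so it meets its requirement with probability $q^{-nd_e}$. Multiplying these bounds proves the lemma. ∎

Applying the lemma to $W=\emptyset$ and the zero test, we get

$$\Pr[\text{the kernels are a prescribed family }(\Lambda_v^0)]\le q^{-n\sum_{e=(v,v')}\dim\Lambda^0_v/(\Lambda^0_v\cap\Lambda^0_{v'})}. \tag{5}$$

Call the matrices *good* if every $T_i$ has rank $l$ and $L_W\cap\Delta=0$ for every wiretap set $W$.

**Lemma 4.3.** *The matrices are good with probability $1-o(1)$.*

**Proof.** Suppose $T_iu=0$ with $u\ne0$. The set $\{v:T_vu=0\}$ contains $\sigma_i$ but not $\rho$, so at least $C_{min}$ edges leave it. Apply (5) with $D=\langle u\rangle$ and sum over $u$. The probability of a rank failure is $O(q^{l-nC_{min}})$.

Next take $D=0$, and consider tests that vanish at every source but not at $\rho$. The nonfree nodes form a set $X\supseteq S$ with $\rho\notin X$. Here $\sum_e d_e=|Out(X)\setminus W|$ and $W_0\subseteq W\setminus Out(X)$. Therefore $\sum_ed_e-|W_0|\ge G_{min}-r$. The expected number of such tests is $O(q^{l-n(G_{min}-r)})$. Both bounds tend to zero. ∎

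Each class modulo $\Delta$ has a unique representative with $a_1=0$. Let $\mathcal A_k$ be the set of representatives whose columns span a space of dimension $k$, where $1\le k\le s-1$. The next lemma is the main step.

**Lemma 4.4.** *Let $\delta>0$. Uniformly over $a\in\mathcal A_k$ and wiretap sets $W$,*

$$\Pr[a\in L_W+\Delta]=O\big(q^{-nR^*\mu(k+1)}\big).$$

**Proof.** Let $D$ be the span of the $a_i$. Consider a pattern of a test with $\psi_{\sigma_i}=T_ia_i$ for all $i$. Put $N=\sum_v\Lambda_v^0$ and $j=\dim N$. Choose a basis $u_1,\dots,u_j$ of $N$ from $\bigcup_v\Lambda^0_v$, and define

$$B_h=\{v:\ \Lambda^0_v\text{ meets }u_h+\langle u_1,\dots,u_{h-1}\rangle\},\qquad h\in[j].$$

Each $B_h$ is nonempty, and it omits $\rho$ because $\Lambda_\rho^0=0$. Hence $|Out(B_h)|\ge\lambda$.

For every coset $\alpha$ of $N$ containing some $a_i$, define

$$X_\alpha=\{v:\ (1,u)\in\Lambda_v\text{ for some }u\in\alpha\}.$$

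These sets are disjoint, since $(1,u),(1,u')\in\Lambda_v$ implies $u-u'\in N$. Also $\sigma_i\in X_{a_i+N}$. The cosets $a_i+N$ include zero and span $D/N$, so their number $m$ is at least $k-j+1$. Put $A=\bigcup_\alpha Out(X_\alpha)$.

We claim that

$$d_e\ \ge\ |\{h:e\in Out(B_h)\}|+\mathbf 1[e\in A\setminus W]. \tag{6}$$

Let $e$ go from $v$ to $v'$. For each $h$ counted in (6), choose a vector of $\Lambda_v$ in $\{0\}\times(u_h+\langle u_1,\dots,u_{h-1}\rangle)$. If $e\in Out(X_\alpha)\setminus W$, also choose a vector of $\Lambda_v$ in $\{1\}\times\alpha$, and list it last. Any nontrivial combination of the chosen vectors, divided by its last nonzero coefficient, lies in one of these affine sets. The space $\Lambda_{v'}$ meets none of them, because $v'$ is outside the corresponding $B_h$ or $X_\alpha$. This proves (6). The same argument shows that the sum in (5) is at least $j\lambda$.

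The function $\mu$ is nondecreasing and concave, with $\mu(1)=0$. Its increments are therefore at most $\mu(2)$, and

$$j\lambda+R^*\mu(k+1-j)\ \ge\ R^*\big(j\mu(2)+\mu(k+1-j)\big)\ \ge\ R^*\mu(k+1). \tag{7}$$

*Case $j=k$.* By (5), this case has probability $O(q^{-nk\lambda})$. Now apply (7).

*Case $j<k$.* Here $m\ge2$, so the sets $X_\alpha$ form a splitting. Let $g$ indicate whether it is global. No node in a part is free. Thus $W_0\subseteq W\setminus A$, and $\rho$ can be free only if $g=1$. By (6) and (3),

$$\begin{aligned}\sum_ed_e-|W_0|-R\cdot\mathbf 1[\rho\text{ is free}]&\ge j\lambda+|A\setminus W|-|W\setminus A|-gR\\&\ge j\lambda+|A|-r-gR\\&\ge j\lambda+R^*\mu(m).\end{aligned}$$

By (7), this is at least $R^*\mu(k+1)$. Apply Lemma 4.2 and sum over the $O(1)$ patterns. ∎

The same function $\mu$ controls the Fourier coefficients of the messages. Fix a nontrivial additive character $\chi$ of $\mathbb F_q$, and put

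$$\phi_z(a)=\mathbb E\Big[\chi\Big(\sum_iM_ia_i\Big)\ \Big|\ Z=z\Big].$$

The absolute value $|\phi_z(a)|$ depends only on $a$ modulo $\Delta$.

**Lemma 4.5.** *For $P\in\mathcal P_\delta$, we have $\sum_{a\in\mathcal A_k}\mathbb E|\phi_Z(a)|^2=O(q^{\,l\mu(k+1)})$.*

**Proof.** View $a$ as an $l\times s$ matrix. There are $O(1)$ choices for its row space. Fix one, with basis $\beta^1,\dots,\beta^k$, and put $M'=(\sum_i\beta_i^hM_i)_{h\in[k]}$. By Parseval's identity, the sum of $\mathbb E|\phi_Z(a)|^2$ over all matrices with rows in this space is

$$q^{kl}\sum_zP(z)\sum_{w}P(M'=w\mid z)^2\ \le\ q^{kl}\sum_z\max_wP(M'=w,Z=z).$$

The right side is at most $q^{kl}$.

Each $\beta^h$ has first entry zero, so $\beta^1,\dots,\beta^k$ and the all-one vector are linearly independent. Hence $(M',Z)$ determines some $k+1$ of the messages once the others are fixed. Independence gives $P(M'=w,Z=z)\le q^{-(k+1)(1-\delta)l}$. The right side is therefore also at most $q^{(k+1)\delta l}$. ∎

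**Proof of Theorem 4.1.** Let the seed $\Theta$ be the family of matrices conditioned on being good. For large $n$, this conditioning at most doubles probabilities.

Fix the seed and $W$. Let $Q$ be the uniform law on the image of the linear map $x\mapsto Y_W$. It does not depend on the source law. A nontrivial character of this image has the form $\chi(\sum_ix_i\xi_i)$ with $\xi\ne0$. Given the messages, the $x_i$ are independent and uniform on cosets of the left kernels of the $T_i$. So the character has conditional mean zero unless $\xi_i=T_ia_i$ for all $i$. In that case $a\in L_W\setminus\{0\}$, and the character equals $\chi(\sum_iM_ia_i)$.

By Cauchy–Schwarz, Parseval and $L_W\cap\Delta=0$,

$$\|P_{Y_W|Z=z}-Q\|_1^2\le\sum_{a\in L_W\setminus\{0\}}|\phi_z(a)|^2=\sum_{k=1}^{s-1}\sum_{a\in\mathcal A_k}\mathbf 1[a\in L_W+\Delta]\,|\phi_z(a)|^2. \tag{8}$$

If $\delta=0$, every term vanishes. Each good seed then gives a user secure code.

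If $\delta>0$, average (8) over $z$ and the seed. Lemmas 4.4 and 4.5 give

$$\mathbb E_\Theta\|P_{Y_WZ|\Theta}-Q\times P_Z\|_1=O\big(q^{-n(R^*-R)\mu(2)/2}\big), \tag{9}$$

uniformly over $\mathcal P_\delta$. By (2), the leakage tends to zero.

Finally, let $\delta=1$. Then $\mu(k+1)=k$ and $|\mathcal A_k|=O(q^{kl})$. By Lemma 4.4 and a union bound, some good seed has $L_W=0$ for every $W$. For this seed, $Y_W$ has law $Q$ whatever the messages are, so the code is source secure. ∎

A *multi-edge tree* is a network in which all edges leaving any given node have the same head.

**Corollary 4.6.** *We have $\widehat C_\delta=\Gamma_\delta$ in each of the following cases:*

1. *The network is arbitrary and $\delta\le\lambda/(2C_{min})$.*
2. *$\lambda=C_{min}$ and $\delta\in[0,1]$. This includes all multi-edge trees.*

**Proof.** In both cases $\lambda/\mu(2)\ge C_{min}\ge\Gamma_\delta$. In a multi-edge tree, every node $v$ lies on all paths from some source $\sigma_i$ to $\rho$. Thus $mincut(v,\rho)\ge mincut(\sigma_i,\rho)$, and $\lambda=C_{min}$. ∎

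The range in the first case cannot be enlarged.

**Example 4.7.** Fix integers $r,\lambda\ge1$. Join each of two sources to $\rho$ by $r$ edges, and to a relay $v$ by $3r+2\lambda$ edges. Join $v$ to $\rho$ by $\lambda$ edges. Then $C_{min}=r+\lambda$ and $G_{min}=2r+\lambda$. A splitting with two parts has $|A|\ge3r+2\lambda$. Hence $\Gamma_\delta=C_{min}$ for all $\delta$.

Let $\delta>0$, and let $W$ be the direct edges from $\sigma_1$ to $\rho$. In Lemma 3.4, choose $J_1,J_2$ with $|J_1\cup J_2|=\mu(2)l-O(1)$. The vector $M'=M_1|_{J_1\cup J_2}$ is a function of $(U,Z)$.

Given $\Theta$, the vector $M'$ is determined by $(Y_W,Y_{Out(v)},M_2,K_2)$, and $(M_2,K_2)$ is independent of $(M',Y_W)$. Therefore

$$\mu(2)l-O(1)=H(M')\le I(M';Y_W\mid\Theta)+\lambda n=o(l)+\lambda n.$$

With Theorem 4.1, this gives $\widehat C_\delta=\min\{C_{min},\lambda/\mu(2)\}$. So the lower bound in (1) is attained, and $\widehat C_\delta<\Gamma_\delta$ whenever $\delta>\lambda/(2C_{min})$.

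## V. User Security under Small Bias

One network can react to bias in three different ways, depending on the security level.

**Example 5.1.** Take two sources and three relays $u,v_1,v_2$. For $i=1,2$, add single edges $\sigma_i\to u$ and $v_i\to\rho$, and bundles of five parallel edges $\sigma_i\to v_i$ and $u\to v_i$. Add one more such bundle $u\to\rho$. Then $C_{min}=2$ and $\lambda=1$.

A splitting with $|A|\le4$ cuts no bundle. So it keeps each $v_i$ with $\sigma_i$, and it leaves $u$ outside all parts. There are three types:

- one global part, with $|A|=4$;
- two global parts, with $|A|=4$;
- two parts, one containing $\rho$, with $|A|=3$.

The bounds (1) give:

| $r$ | $\widehat C_0$ | $\widehat C_\delta$ |
|---|---|---|
| $1$ | $2$ | $2$ for $\delta\le1/4$ |
| $2$ | $2$ | $2/(1+\min\{1,2\delta\})$ for all $\delta$ |
| $3$ | $1$ | $0$ for all $\delta>0$ |

These are the only behaviors possible on any network. Let $m^*$ be the largest number of parts in a global splitting that has at least two parts and satisfies $|A(\mathcal X)|=R_0+r$. Put $m^*=0$ if there is no such splitting.

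**Theorem 5.2.** *Let $r<G_{min}$. Then $\widehat C_{us}=\widehat C_0=R_0$, and the following hold.*

1. *If $r\ge A^*$, then $\widehat C=0$ and $\widehat C_\delta=0$ for every $\delta>0$.*
2. *If $r<A^*$, then $\widehat C>0$, and for $0<\delta\le1/(sC_{min})$,*

$$\widehat C_\delta=\frac{R_0}{1+m^*\delta}.$$

*In particular, $\widehat C_\delta$ is continuous at $\delta=0$ if and only if the source secure capacity is positive.*

**Proof.** Everything except the displayed formula follows directly from Theorems 3.2 and 4.1.

In the stated range, Corollary 4.6 gives $\widehat C_\delta=\Gamma_\delta\le R_0$. For $2\le m\le s$ we have $\mu(m)=m\delta\le1/R_0$. We examine the terms of (3).

A nonglobal splitting has numerator at least $1$, so it contributes at least $R_0$. A global splitting has numerator at least $R_0$. If its numerator is larger, it contributes at least $(R_0+1)/(1+1/R_0)=R_0$. If its numerator equals $R_0$, it contributes $R_0$ when $m=1$ and $R_0/(1+m\delta)$ when $m\ge2$. Take the minimum. ∎

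The seed is not responsible for this dividing line.

**Theorem 5.3.** *Let $r<G_{min}$.*

1. *If $r\ge A^*$, there are independent memoryless sources, with symbol laws arbitrarily close to uniform, for which every zero-error code leaks $\Omega(l)$ on some wiretap set. This holds even if the code is designed for those sources.*
2. *If $r<A^*$, then for every $R<R_0$ there is a $\delta>0$ such that codes without a seed achieve rate at least $R$ with vanishing leakage over all of $\mathcal P_\delta$.*
3. *For $0<\delta<1$, every rate below the lower bound in (1) is achieved by codes without a seed, with leakage vanishing simultaneously for all independent memoryless sources whose symbol entropies are at least $1-\delta$.*

**Proof.** 1) Fix any $0<\eta<1$. Let each symbol be zero with probability $\eta$ and uniform otherwise. Choose a splitting with $|A|\le r$ and a part $X_j$ omitting $\rho$. By Lemma 3.3, the wiretapper on $A$ learns $Z_j$.

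The vector $Z-Z_j$ is independent of $Z_j$. Its symbol law has zero as its unique mode, so the translates of that law are distinct. The symbols of $Z_j$ are nonconstant. Hence $I(Z;Z_j)=cl$ for some $c>0$.

2) We use small-bias masking as in [9], [10]. Fix a rational $R_1$ with $R<R_1<R_0$, and take the codes of rate $R_1$ given by good seeds for $\delta=0$. By Theorem 5.2 there is also a source secure code of some rate $R_2>0$.

Put $\eta=q^{-s\delta l}$. By random sampling and Hoeffding's inequality, there is a multiset of $O(l/\eta^2)$ vectors in $\mathbb F_q^l$ on which every nontrivial character has mean of absolute value at most $\eta$. Each source draws a private mask from this multiset, and sends its message plus the mask through the first code.

Each source also sends the index of its mask through the source secure code, using fresh keys and its own block of coordinates. The sink thus learns all the masks and recovers $Z$. This second transmission takes $(2s^2\delta+o(1))l/R_2$ network uses, and what the wiretapper sees of it is independent of the messages, the masks and the first transmission.

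Masking multiplies every term of (8) by at most $\eta^2$. By Lemma 4.5, the average of (8) over $z$ is $O(\eta^2q^{s\delta l})=O(q^{-s\delta l})$. The leakage vanishes by (2). The overall rate exceeds $R$ when $\delta$ is small enough.

3) The lower bound in (1) is continuous on $(0,1]$, so choose $\delta'>\delta$ for which the rate is still below it. Consider the laws under which each $M_i$ is independently uniform on a type class of size at least $q^{(1-\delta')l}$. They belong to $\mathcal P_{\delta'}$, and there are polynomially many of them. By (9) and Markov's inequality, one fixed seed makes $\|P_{Y_WZ}-Q\times P_Z\|_1$ exponentially small for all these laws and all $W$.

By the method of types, each memoryless law in the statement is a mixture of these laws, up to a uniformly exponentially small error. The difference $P_{Y_WZ}-Q\times P_Z$ is linear in the source law. So it remains exponentially small, and (2) applies. ∎

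## VI. Conclusions

The two secure conditions of [1] are the ends of a scale indexed by the entropy deficiency $\delta$ of the sources. For seeded codes with vanishing leakage, formula (3) gives the capacity of every network near the user secure end, and of every multi-edge tree along the whole scale. The additional rate offered by user security is stable under small bias when source secure computation is possible at some positive rate. The additional security levels, $A^*\le r<G_{min}$, are lost under arbitrarily small bias.

We have not determined the capacity of a general network for $\delta>\lambda/(2C_{min})$, where Example 4.7 shows that further cut conditions are needed. We also do not know whether the exact rates can be attained over all of $\mathcal P_\delta$ without a seed.
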